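# HOW FAR INCENTIVES CAN MAKE OPTIMIZATION CONTINUOUS: SHARP BOUNDS FOR BAIRE-TYPICAL UTILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent with a continuous real utility $u(x_1,x_2,y)$ chooses $x_1$ from a compact metric space $X_1$, given a parameter $x_2$ in a compact metric space $X_2$ and a continuous real incentive $y=g(x_1,x_2)$. The set of optimal choices is always upper semi-continuous in the parameter. We determine how much more can be obtained by choosing $g$, when $u$ is typical in the sense of Baire category. If no component of $X_1$ is a single point and $\dim X_2=n<\infty$, then every incentive leaves at least $n+1$ optimal solutions at some parameter, and some incentive never leaves more. If $X_1$ is connected and contains an arc, then the possible sets of continuity points are exactly the dense zero-dimensional $G_\delta$ subsets of $X_2$. These results also hold in the little Hölder spaces of every exponent below 1. They fail at exponent 1, where a typical agent can be led to any upper semi-continuous behavior.

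<u>Notation</u>: Throughout, $R$ is the real line, $X_1$ and $X_2$ are non-empty compact metric spaces, and $Y$ is a non-empty locally compact separable metric space. We put $X=X_1\times X_2$ and write $p\colon X\to X_2$ for the projection. Products carry the sum metric, and all metrics are written $d$. As in [Sertel, 1972], $T^S$ is the set of continuous maps $S\to T$, and $\mathcal C(S)$ is the set of non-empty closed subsets of $S$.

Given $u\in R^{X\times Y}$, $g\in Y^X$ and $\varepsilon\ge0$, we write

$$v(x)=u(x,g(x)),\qquad \bar v(x_2)=\max_{X_1}v(\cdot,x_2),$$

$$\alpha_u(g)(x_2)=\{x_1\in X_1\mid v(x_1,x_2)=\bar v(x_2)\},$$

$$\Gamma_\varepsilon(u,g)=\{x\in X\mid v(x)\ge \bar v(x_2)-\varepsilon\}.$$

Thus $\Gamma_0(u,g)$ is the graph of the *reaction function* $\alpha_u(g)\colon X_2\to\mathcal C(X_1)$. Its *number of ties* is

$$N(u,g)=\sup_{x_2}|\alpha_u(g)(x_2)|\in\{1,2,\dots,\infty\}.$$

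Its *continuity set* $L(u,g)\subset X_2$ consists of the points at which it is continuous for the finite (Vietoris) topology on $\mathcal C(X_1)$, that is, for the Hausdorff metric.

<u>Aim</u>: By Theorem I of [Sertel, 1972], every reaction function is upper semi-continuous. We ask how far this conclusion can be improved if $g$ may be chosen with full knowledge of $u$. For $Y=R$ and for all $u$ in a dense $G_\delta$ subset of $R^{X\times Y}$, taken with the compact-open topology, we obtain the following answers.

(a) The least attainable number of ties is

$$\min_g N(u,g)=\begin{cases}\dim X_2+1&\text{if no component of $X_1$ is a single point,}\\ 1&\text{otherwise.}\end{cases}$$

(b) If $X_1$ is connected and contains an arc, the sets $L(u,g)$, $g\in Y^X$, are exactly the dense zero-dimensional $G_\delta$ subsets of $X_2$.

(c) If $X_1=[0,1]$, the graphs $\Gamma_0(u,g)$ are, up to homeomorphism over $X_2$, exactly the zero-dimensional compact metric spaces mapped continuously onto $X_2$.

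The negative halves of these statements hold for every $Y$ admitted in our Notation.

<u>Motivation</u>: It is easy to find one pair $(u,g)$ whose reaction function jumps. In Sertel's model, however, $g$ is an instrument for influencing the agent, and one would hope to remove the jump by changing it. When $u(x,y)=u_0(x)+y$, this can be done: the incentive can turn $v$ into any continuous function. Utilities that allow every upper semi-continuous reaction to be induced are in fact dense (Proposition 3). Nevertheless, they form a meager set whenever (a) gives a number greater than 1. The essential feature of our lower bounds is that one set of utilities serves for *all* incentives, with no restriction on their moduli of continuity.

<u>Interpretation</u>: Let $X_1$ be a non-degenerate cube of strategies for one player, and let $X_2=[0,1]^n$, $n\ge1$, be the strategy space of the opponent. A designer pays the first player a sum $g(x_1,x_2)$. If the player's utility is typical, then under every continuous payment rule:

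- every non-empty open subset of $X_2$ contains a strategy with at least $n+1$ best replies;
- along no arc in $X_2$ can a best reply be selected continuously;
- along no arc in $X_2$ are all the best-reply sets convex.

The designer can nevertheless arrange that there are never more than $n+1$ best replies. Another rule makes the best replies continuous precisely at the points whose coordinates are all irrational.¹

<u>Method/Procedure</u>: A small bonus attached to particular actions can be cancelled by adjusting $g$. We therefore attach bonuses to particular *levels of utility*, using different levels over different small regions of $X_2$. On a connected feasible region the attainable levels form an interval, whatever $g$ may be. Unless this interval is very short, the agent selects a level carrying a bonus, and so must jump as the parameter moves. This is Proposition 1. Proposition 2 shows that, along an arc, no incentive can make the interval very short. Theorem I draws the consequences.

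Theorem II goes in the opposite direction and constructs incentives with prescribed zero-dimensional graphs. Its Corollary gives (a), (b) and (c). Proposition 3 shows that the range of Hölder exponents cannot be enlarged.

<u>Topological Refresher</u>: For $0\le\theta\le1$ and compact $K\subset Y$, put

$$\|u\|_{\theta,K}=\sup_{X\times K}|u|+\sup_{z\ne z'\in X\times K}\frac{|u(z)-u(z')|}{d(z,z')^\theta}.$$

There is a sequence of compact sets $Y_j$ such that every compact subset of $Y$ lies in one of them. Hence the continuous functions for which all these seminorms are finite form a Fréchet space. Let $\mathcal U_\theta$ be the closure of the Lipschitz functions in that space. Then $\mathcal U_0$ is $R^{X\times Y}$ with the compact-open topology, $\mathcal U_\theta$ is a local "little Hölder" space for $0<\theta<1$, and $\mathcal U_1$ is the space of locally Lipschitz functions.²

A property holds for *typical* $u\in\mathcal U_\theta$ if it holds on a dense $G_\delta$ set. We shall repeatedly use the following fact.

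(H) If the functions $f_h$ are $M$-Lipschitz and $|f_h|\le Mh$, with $M$ independent of $h$, then $f_h\to0$ in $\mathcal U_\theta$ as $h\to0$, for every $\theta<1$.

Indeed, $|f_h(z)-f_h(z')|\le M\min(d(z,z'),2h)\le M(2h)^{1-\theta}d(z,z')^\theta$.

Since $\alpha_u(g)$ is upper semi-continuous, a point $t$ belongs to $L(u,g)$ iff every open set meeting $\alpha_u(g)(t)$ also meets $\alpha_u(g)(t')$ for all $t'$ near $t$. By [Fort, 1951], the continuity points of an upper semi-continuous map $X_2\to\mathcal C(X_1)$ form a dense $G_\delta$ set.

We need five facts about separable metrizable spaces; see [Engelking, 1989, 1995]. A space is *zero-dimensional* if it has a base of clopen sets, and *countable-dimensional* if it is a countable union of finite-dimensional subspaces.

(D1) In a compact space each component is the intersection of its clopen neighborhoods. In particular, a one-point component has arbitrarily small clopen neighborhoods. The space of components is compact, metrizable and zero-dimensional.

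(D2) A countable union of closed zero-dimensional subspaces is zero-dimensional.

(D3) $\dim S\le k-1$ iff $S$ is the image of a zero-dimensional space under a closed continuous map whose fibers have at most $k$ points [Hurewicz, 1926]. If $S$ is compact, so is the domain of such a map. See also [Hart and van Mill, 2009].

(D4) A compact countable-dimensional space is the image of a compact zero-dimensional space under a continuous map with finite fibers [Nagata, 1960].

(D5) If $G\subset S$ is zero-dimensional, then $S$ has a countable base of open sets whose boundaries miss $G$.

Finally, call a set $A\subset X$ *$\delta$-split* if it is covered by finitely many pairwise disjoint open sets $O_i\subset X$ with $\operatorname{diam}p(O_i)<\delta$. If $A$ is $\delta$-split for every $\delta>0$, each connected subset of $A$ lies over a single parameter.

Let $C(x_1)$ denote the component of $x_1$ in $X_1$. For $\eta>0$ put

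$$\Gamma^\eta_\varepsilon(u,g)=\{x\in\Gamma_\varepsilon(u,g)\mid v(\cdot,x_2)\text{ has oscillation at least $\eta$ on }C(x_1)\}.$$

This set is compact. For suppose that its points $x^n$ converge to $x$, and choose $q_n,q_n'\in C(x_1^n)$ with $v(q_n,x_2^n)-v(q_n',x_2^n)\ge\eta$. Along a subsequence, $q_n\to q$ and $q'_n\to q'$. Both limits belong to every clopen neighborhood of $x_1$, hence to $C(x_1)$, and $v(q,x_2)-v(q',x_2)\ge\eta$.

<u>Proposition 1</u>: Let $0\le\theta<1$. A typical $u\in\mathcal U_\theta$ has the following property. For every compact $K\subset Y$ and all $\delta,\eta>0$, there is an $\varepsilon>0$ such that $\Gamma_\varepsilon^\eta(u,g)$ is $\delta$-split for every $g\in K^X$.

<u>Proof</u>: Only the sets $K=Y_j$ and rational $\delta,\eta$ need be considered. So we fix $K,\delta,\eta$ and find a dense open set of utilities admitting such an $\varepsilon$.

Using a finite cover of $X_2$ by small balls, choose Lipschitz functions $\lambda_1,\dots,\lambda_m\colon X_2\to[0,1]$ with

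$$\max_i\lambda_i\equiv1,\qquad \operatorname{diam}\{\lambda_i>0\}<\delta.$$

Choose also Lipschitz functions $\beta_1,\dots,\beta_m\colon R\to[0,1]$ of period 1, each attaining the value 1, such that the sets $\{\beta_i>0\}$ are pairwise disjoint. For Lipschitz $u_0$ and $0<h\le\min(1,\eta/4)$, define

$$u_h(x,y)=u_0(x,y)+2h\sum_{i=1}^m\lambda_i(x_2)\,\beta_i\!\left(\frac{u_0(x,y)}h\right).$$

The added term lies between $0$ and $2h$, and its Lipschitz constant is bounded independently of $h$. By (H), $u_h\to u_0$. Hence the utilities $u$ satisfying

$$|u-u_h|<h/4\quad\text{on }X\times K$$

for some such $u_0$ and $h$ form a dense open set. We show that $\varepsilon=h/4$ serves for any such $u$.

Take any $g\in K^X$, and write

$$v_0(x)=u_0(x,g(x)),\qquad w(x)=\sum_i\lambda_i(x_2)\beta_i(v_0(x)/h).$$

Then $0\le w\le1$ and

$$|v-v_0-2hw|<h/4.\tag{1}$$

Let $x\in\Gamma^\eta_\varepsilon(u,g)$. We claim that $w(x)>0$.

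As $C(x_1)$ is compact and connected, $v_0(C(x_1)\times\{x_2\})$ is an interval $[a,b]$. By (1), the oscillation of $v-v_0$ is at most $5h/2$, so $b-a\ge\eta-5h/2\ge h$. Choose $i$ with $\lambda_i(x_2)=1$. By periodicity there is an $r\in[b-h,b]$ with $\beta_i(r/h)=1$, and there is a $q\in C(x_1)$ with $v_0(q,x_2)=r$. Thus $w(q,x_2)=1$, and (1) gives

$$v(x)\ge v(q,x_2)-\frac h4>(b-h)+2h-\frac h2=b+\frac h2 .$$

If $w(x)$ were $0$, (1) would give $v(x)<v_0(x)+h/4\le b+h/4$. This proves the claim.

It follows that $\Gamma^\eta_\varepsilon(u,g)$ is covered by the open sets

$$O_i=\{x\in X\mid\lambda_i(x_2)>0,\ \beta_i(v_0(x)/h)>0\}.$$

These are pairwise disjoint by the choice of the $\beta_i$, and $\operatorname{diam}p(O_i)<\delta$ by the choice of the $\lambda_i$. #

<u>Proposition 2</u>: Let $0\le\theta<1$. A typical $u\in\mathcal U_\theta$ has the following property. For every arc $A\subset X_1$ and every compact $K\subset Y$, there is an $\eta>0$ such that $v(\cdot,x_2)$ has oscillation at least $\eta$ on $A$, for all $g\in K^X$ and $x_2\in X_2$.

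<u>Proof</u>: Fix a countable family of Lipschitz functions $\xi$ that is uniformly dense in $R^{X_1}$. Call an arc *adapted to $\xi$* if it has a parametrization $\gamma\colon[0,1]\to X_1$ with

$$|\xi(\gamma(s))-12s|\le1/2\qquad(0\le s\le1).$$

By Tietze's theorem, every arc is adapted to some member of the family. It therefore suffices to fix $\xi$ and $K=Y_j$, and to find a dense open set of utilities for which the conclusion holds on all arcs adapted to $\xi$.

For Lipschitz $u_0$ and $0<h\le1$, put

$$u_h(x,y)=u_0(x,y)+3h\cos\!\left(2\pi\Big(\frac{u_0(x,y)}h+\xi(x_1)\Big)\right).$$

By (H), the utilities $u$ with $|u-u_h|<h/2$ on $X\times K$, for some such $u_0$ and $h$, form a dense open set. We show that $\eta=h$ serves for any such $u$.

Suppose that, for some $g\in K^X$ and $x_2\in X_2$, the oscillation of $v(\cdot,x_2)$ along an adapted arc $\gamma$ is less than $h$. With $v_0(x)=u_0(x,g(x))$, set

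$$\sigma(s)=\frac{v_0(\gamma(s),x_2)}h+\xi(\gamma(s)),\qquad \psi(r)=r+3\cos2\pi r,\qquad c=\frac{v(\gamma(0),x_2)}h .$$

At $x=(\gamma(s),x_2)$ we have $\psi(\sigma(s))=u_h(x,g(x))/h+\xi(\gamma(s))$. Therefore

$$|\psi(\sigma(s))-c-12s|\le\tfrac12+1+\tfrac12=2.\tag{2}$$

Since $|\psi(r)-r|\le3$, we obtain $\sigma(1)-\sigma(0)\ge12-4-6=2$. By continuity, there are an integer $m$ and points $s<s'$ with $\sigma(s)=m$ and $\sigma(s')=m+\frac12$. Then $\psi(\sigma(s'))-\psi(\sigma(s))=-11/2$. But by (2) this difference is at least $-4$, a contradiction. #

<u>DISCONTINUITY THEOREM I</u>: Let $0\le\theta<1$. The following hold for typical $u\in\mathcal U_\theta$.

(1) Suppose that no component of $X_1$ is a single point. Then, for every $g\in Y^X$ and every integer $k\ge1$,

$$\dim\{x_2\in X_2\mid |\alpha_u(g)(x_2)|\le k\}\le k-1.$$

In particular, $N(u,g)\ge\dim X_2+1$.

(2) Suppose that $X_1$ is connected and contains an arc. Then, for every compact $K\subset Y$ and every $\delta>0$, there is an $\varepsilon>0$ such that $\Gamma_\varepsilon(u,g)$ is $\delta$-split for all $g\in K^X$.³

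(3) Under the hypothesis of (2), for every $g\in Y^X$:

- (i) $L(u,g)$ is zero-dimensional;
- (ii) every subset of $X_2$ over which $\alpha_u(g)$ has a continuous selection is zero-dimensional;
- (iii) the set of parameters at which the optimal set has at most $k$ components has dimension at most $k-1$.

<u>Proof</u>: Let $u$ have the properties in Propositions 1 and 2.

(<u>ad</u> (1)): Let $D$ be the set in question, and put $E=\Gamma_0(u,g)\cap p^{-1}(D)$. By Proposition 1, each compact set $A_j=\Gamma_0^{1/j}(u,g)$ is $\delta$-split for every $\delta>0$.

Let $x\in E$. The function $v(\cdot,x_2)$ is not constant on $C(x_1)$, for otherwise this infinite set would consist of optimal solutions. Hence $E\subset\bigcup_jA_j$.

If $x\in E\cap A_j$, the component of $x$ in $A_j$ lies over $x_2$. It is thus contained in the finite set $\alpha_u(g)(x_2)\times\{x_2\}$, and so equals $\{x\}$. By (D1), $E\cap A_j$ is zero-dimensional. It is closed in $E$, so $E$ is zero-dimensional by (D2).

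The surjection $p\colon E\to D$ is closed, being the restriction of the closed map $\Gamma_0(u,g)\to X_2$ to a full inverse image. Its fibers have at most $k$ points. Now (D3) gives $\dim D\le k-1$. If $N(u,g)=k$ is finite, then $D=X_2$, and the last assertion follows.

(<u>ad</u> (2)): Fix an arc in $X_1$ and take $\eta$ from Proposition 2. Since $C(x_1)=X_1$ for every $x_1$, we have $\Gamma_\varepsilon(u,g)=\Gamma^\eta_\varepsilon(u,g)$ for all $g\in K^X$ and all $\varepsilon$. Apply Proposition 1.

(<u>ad</u> (3)): Write $\Gamma=\Gamma_0(u,g)$ and $L=L(u,g)$. Given $\delta>0$, apply (2) with $K=g(X)$ to obtain open sets $O_i$ showing that $\Gamma$ is $\delta$-split.

Each $\Gamma\cap O_i$ is closed in $\Gamma$. So the sets $P_i=p(\Gamma\cap O_i)$ are compact, have diameter less than $\delta$, and cover $X_2$. Let $t\in P_i\cap L$. Choose $(q,t)\in\Gamma\cap O_i$ and an open box $V\times W\subset O_i$ containing it. For all $t'$ near $t$, the set $\alpha_u(g)(t')$ meets $V$, so $t$ is interior to $P_i$. Thus each $P_i\cap L$ is clopen in $L$. As $\delta$ is arbitrary, (i) follows.

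If $f$ is a continuous selection over $S\subset X_2$, the sets $\{t\in S\mid(f(t),t)\in O_i\}$ form a disjoint open cover of $S$ by sets of diameter less than $\delta$. This gives (ii).

Finally, every component of $\Gamma$ lies over one parameter. Hence $p$ induces a continuous map of the space of components of $\Gamma$ onto $X_2$, whose fiber over $t$ corresponds to the set of components of $\alpha_u(g)(t)$. The domain is compact and zero-dimensional by (D1). Restricting this map to the inverse image of the set in (iii) and applying (D3) completes the proof. #

From now on the incentives are real-valued.

<u>Lemma 1</u>: Let $Y=R$ and $0\le\theta<1$. A typical $u\in\mathcal U_\theta$ has the following properties.

(1) There are $a<b$ such that $u(x,a)<0<u(x,b)$ and $u(x,a)<u(x',0)$ for all $x,x'\in X$.

(2) For each $n\ge1$ there is a $y_n$ with $|y_n|<1/n$ and $u(x,y_n)<u(x,0)$ for all $x\in X$.

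(3) If $X_1$ has no isolated point, then for every $t\in X_2$ there is a dense set of $q\in X_1$ such that each zero of $u(q,t,\cdot)$ is a limit of points where this function is positive.

<u>Proof</u>: Let $u_0$ be any Lipschitz function, with constant $M$.

(<u>ad</u> (1)): The condition is open, as $X$ is compact. Given $j\ge1$, we can satisfy it with $a=-j-1$ and $b=j+1$ by adding to $u_0$ a piecewise linear function of $y$ that vanishes on $[-j,j]$. The resulting functions converge to $u_0$ as $j\to\infty$, so the condition is dense.

(<u>ad</u> (2)): For each $n$ the condition is open. For $0<h<1/n$, it is satisfied, with $y_n=h$, by $u_0+(M+1)\max(0,h-|y|)$. It is therefore dense by (H).

(<u>ad</u> (3)): For a non-degenerate closed interval $I$ with rational endpoints, put $m_I(x)=\max_{y\in I}u(x,y)$. This is a continuous function on $X$. For each non-empty $V$ in a countable base of $X_1$, consider the open condition

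$$\min_{t\in X_2}\ \max_{q\in\bar V}|m_I(q,t)|>0.\tag{3}$$

Choose distinct $q,q'\in V$ at an arbitrarily small distance $h$. For the utility $u_0+(M+1)\max(0,h-d(x_1,q))$ we have $m_I(q,t)-m_I(q',t)\ge h$ for every $t$, so condition (3) holds. By (H), the condition is dense.

Let $u$ satisfy these countably many conditions, and fix any $t\in X_2$. Each closed set $\{q\mid m_I(q,t)=0\}$ is nowhere dense in $X_1$. By Baire's theorem, a dense set of points $q$ lies outside all of them. If $q$ is such a point and $u(q,t,y)=0$, then $m_I(q,t)>0$ for every $I$ containing $y$, as required. #

<u>REALIZATION THEOREM II</u>: Let $Y=R$ and $0\le\theta<1$, and suppose that $X_1$ has no isolated point. A typical $u\in\mathcal U_\theta$ has the following property. For every zero-dimensional compact metric space $Z$ and every continuous surjection $\pi\colon Z\to X_2$, there are an embedding $e\colon Z\to X_1$ and an incentive $g\in R^X$ such that

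$$\alpha_u(g)(x_2)=e(\pi^{-1}(x_2))\qquad(x_2\in X_2).$$

In particular, $(e,\pi)$ is a homeomorphism of $Z$ onto $\Gamma_0(u,g)$.

<u>Proof</u>: Let $u$ be as in Lemma 1, and let $Z$ and $\pi$ be given. We construct $g$ so that $v\le0$, with equality exactly on a copy of $Z$.

A *cell* is a quadruple $(V,W,a,b)$, where $V\subset X_1$ and $W\subset X_2$ are non-empty open sets, $a<b$, and

$$u(x,a)<0<u(x,b)\qquad(x\in V\times W).$$

We define successively finer finite partitions $\mathcal Z_k$ of $Z$ into non-empty clopen sets.⁴ To each member $Q$ we attach a cell $(V_Q,W_Q,a_Q,b_Q)$ with $\pi(Q)\subset W_Q$. We start with $\mathcal Z_0=\{Z\}$ and the cell $(X_1,X_2,a,b)$ given by Lemma 1(1). For $k\ge1$, each $Q\in\mathcal Z_k$ and its *parent* $P=Q^-\in\mathcal Z_{k-1}$, the member containing it, are to satisfy:

- (i) $\bar V_Q\subset V_P$, $\bar W_Q\subset W_P$ and $a_P<a_Q<b_Q<b_P$;
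- (ii) $Q$, $V_Q$, $W_Q$ and $[a_Q,b_Q]$ have diameter at most $2^{-k}$;
- (iii) $u<0$ on $V_Q\times W_Q\times[a_P,a_Q]$;
- (iv) the sets $V_Q$, $Q\in\mathcal Z_k$, are pairwise disjoint.

Suppose that $P\in\mathcal Z_{k-1}$ and its cell are given. For each $t\in\pi(P)$, choose $q\in V_P$ as in Lemma 1(3). Let $y^*$ be the least zero of $u(q,t,\cdot)$ in $[a_P,b_P]$. Then $a_P<y^*<b_P$, and the function is negative on $[a_P,y^*)$. It must therefore take positive values arbitrarily close to $y^*$ on the right. Choose

$$a_P<a^t<y^*<b^t<b_P,\qquad b^t-a^t\le2^{-k},\qquad u(q,t,b^t)>0.$$

Since $u(q,t,\cdot)$ is negative on the compact interval $[a_P,a^t]$, sufficiently small open neighborhoods $V^t$ of $q$ and $W^t$ of $t$ give a cell $(V^t,W^t,a^t,b^t)$ meeting the requirements on cells in (i)–(iii).

The open sets $\pi^{-1}(W^t)$ cover $P$. Partition $P$ into finitely many non-empty clopen sets $Q$ of diameter at most $2^{-k}$, each contained in one of them, and give each $Q$ the corresponding cell. Non-empty open subsets of $X_1$ are infinite. We may therefore choose distinct points, one in each $V_Q$, and shrink the $V_Q$ to disjoint neighborhoods of these points. Doing this for every $P$ secures (iv) and completes the induction.

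Write $B_Q=V_Q\times W_Q$. By (i), there is a continuous $\chi_Q\colon X\to[0,1]$ that vanishes outside $B_Q$ and equals 1 on $B_{Q'}$ whenever $Q$ is the parent of $Q'$. Define

$$g=a+\sum_{k\ge1}\ \sum_{Q\in\mathcal Z_k}(a_Q-a_{Q^-})\chi_Q .$$

By (iv), each inner sum has at most one non-zero term at any point. For $k\ge2$ it is bounded by $2^{-(k-1)}$. The series converges uniformly, so $g$ is continuous.

Fix $x\in X$. The members $Q$ with $x\in B_Q$ form a finite or infinite chain $Z=Q_0,Q_1,\dots$, in which each is the parent of the next. There are three cases.

- If the chain stops at $Q_0$, then $g(x)=a$, and $v(x)<0$.
- If it stops at $Q_k$ with $k\ge1$, then $g(x)=a_{Q_{k-1}}+(a_{Q_k}-a_{Q_{k-1}})\chi_{Q_k}(x)$. This lies in $[a_{Q_{k-1}},a_{Q_k}]$, so $v(x)<0$ by (iii).
- If it is infinite, then $g(x)=\lim a_{Q_k}=\lim b_{Q_k}$. Since $u(x,a_{Q_k})<0<u(x,b_{Q_k})$, we get $v(x)=0$.

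By (ii), the infinite chains correspond to the points $z\in Z$, with $Q_k(z)$ the member of $\mathcal Z_k$ containing $z$. By (i) and (ii), $\bigcap_kV_{Q_k(z)}$ is a single point $e(z)$, and $\bigcap_kW_{Q_k(z)}=\{\pi(z)\}$. The map $e$ sends each $Q$ into $V_Q$, so it is continuous by (ii) and injective by (ii) and (iv). As $Z$ is compact, it is an embedding.

We have shown that $v\le0$ and that $\{v=0\}=\{(e(z),\pi(z))\mid z\in Z\}$. As $\pi$ is onto, $\bar v\equiv0$, and the formula for $\alpha_u(g)$ follows. #

<u>Lemma 2</u>: Let $G$ be a dense zero-dimensional $G_\delta$ subset of $X_2$. There are a zero-dimensional compact metric space $Z$ and a continuous surjection $\pi\colon Z\to X_2$ such that $t\mapsto\pi^{-1}(t)$ is continuous, for the finite topology, exactly at the points of $G$.

<u>Proof</u>: Take a countable base as in (D5), and adjoin countably many dense open sets with intersection $G$. Enumerate the resulting family as $U_1,U_2,\dots$. All their boundaries miss $G$. Put

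$$Z=\{(t,\sigma)\in X_2\times\{0,1\}^{\mathbb N}\mid t\in\bar U_i\text{ if }\sigma_i=1,\text{ and }t\notin U_i\text{ if }\sigma_i=0\},$$

and $\pi(t,\sigma)=t$. The set $Z$ is compact. It contains $(t,(1_{U_i}(t))_i)$ for every $t$, so $\pi$ is onto. For $t\ne t'$ there is an $i$ with $t\in U_i$ and $t'\notin\bar U_i$. Hence $Z$ projects injectively into $\{0,1\}^{\mathbb N}$ and is zero-dimensional.

If $t\in G$, then $\pi^{-1}(t)$ is a singleton, so the upper semi-continuous map $\pi^{-1}$ is continuous at $t$. If $t\notin G$, choose a dense $U_i$ that omits $t$. The open set $\{\sigma_i=0\}$ meets $\pi^{-1}(t)$ but misses $\pi^{-1}(t')$ for every $t'\in U_i$. So $\pi^{-1}$ is not continuous at $t$. #

<u>COROLLARY</u>: Let $Y=R$ and $0\le\theta<1$. The following hold for typical $u\in\mathcal U_\theta$.

(1) If no component of $X_1$ is a single point, then $\min_gN(u,g)=\dim X_2+1$. Moreover, some incentive makes every optimal set finite iff $X_2$ is countable-dimensional.

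(2) If $X_1$ has a one-point component $\{q\}$, some incentive makes $q$ the unique optimal solution at every parameter.

(3) If $X_1$ is connected and contains an arc, then $\{L(u,g)\mid g\in R^X\}$ is the family of all dense zero-dimensional $G_\delta$ subsets of $X_2$.

(4) Let $X_1=[0,1]$, and let $\pi$ map a compact metric space $Z$ continuously onto $X_2$. Then $Z$ is zero-dimensional iff, for some $g$, there is a homeomorphism $\phi\colon Z\to\Gamma_0(u,g)$ with $p\circ\phi=\pi$.

<u>Proof</u>: In cases (1), (3) and (4), $X_1$ has no isolated point, so Theorem II applies.

(<u>ad</u> (1)): Theorem I(1) gives the lower bound. If $\dim X_2$ is finite, (D3) and Theorem II give an incentive attaining it.

If every optimal set is finite, then $X_2$ is the union, over $k$, of the finite-dimensional sets in Theorem I(1). The converse follows from (D4) and Theorem II.

(<u>ad</u> (2)): Take $a$ and $y_1,y_2,\dots$ from Lemma 1, and put $y_0=a$. By (D1) and compactness of $X_2$, there are clopen sets $X_1=V_0\supset V_1\supset\cdots$ with intersection $\{q\}$ such that

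$$u(x_1,x_2,y_n)<u(q,x_2,0)\qquad(x_1\in V_n,\ x_2\in X_2,\ n\ge0).$$

Let $g=y_n$ on $(V_n\setminus V_{n+1})\times X_2$ and $g=0$ on $\{q\}\times X_2$. Since $y_n\to0$, $g$ is continuous, and $\alpha_u(g)\equiv\{q\}$.

(<u>ad</u> (3)): Each $L(u,g)$ is a dense $G_\delta$ set by Fort's theorem, and is zero-dimensional by Theorem I(3). Conversely, apply Theorem II to the map furnished by Lemma 2. Since $e$ is an embedding, $e\circ\pi^{-1}$ and $\pi^{-1}$ have the same points of continuity.

(<u>ad</u> (4)): By Theorem I(2), each component of $\Gamma_0(u,g)$ lies in some $[0,1]\times\{x_2\}$. By Proposition 2 it contains no arc, so it is a point. Hence $\Gamma_0(u,g)$ is zero-dimensional by (D1). The converse is Theorem II. #

<u>Proposition 3</u>: Let $Y=R$. Call $u$ *pliable* if every upper semi-continuous map $\Phi\colon X_2\to\mathcal C(X_1)$ equals $\alpha_u(g)$ for some $g\in R^X$. The pliable utilities contain a dense open subset of $\mathcal U_1$, and they are dense in every $\mathcal U_\theta$.

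Consequently, in Theorem I one can neither allow $\theta=1$ nor replace the dense $G_\delta$ set by a dense open set.

<u>Proof</u>: Let $\mathcal O$ be the set of $u\in\mathcal U_1$ such that, for some $c\in R$,

$$\|u-(y-c)\|_{1,[c-2,c+2]}<1 .$$

This set is open in $\mathcal U_1$. For such $u$ and $c$, each $u(x,\cdot)$ increases strictly on $[c-2,c+2]$, from a value below $-1$ to a value above $1$.

Let $\Gamma\subset X$ be the graph of $\Phi$, which is closed. Define $g(x)$ as the unique $y\in[c-2,c+2]$ with

$$u(x,y)=-\min(1,d(x,\Gamma)).$$

The graph of $g$ is compact, so $g$ is continuous, and $\alpha_u(g)=\Phi$. Thus every member of $\mathcal O$ is pliable.

Given a Lipschitz $u_0$ and $j\ge1$, put $c=j+3$. The function equal to $u_0$ on $X\times[-j,j]$ and to $y-c$ on $X\times[c-2,c+2]$ is Lipschitz, and so has a Lipschitz extension to $X\times R$. These extensions belong to $\mathcal O$ and converge to $u_0$ in every $\mathcal U_\theta$ as $j\to\infty$.

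Finally, a pliable utility admits a constant singleton-valued reaction function. This violates the bound of Theorem I(1) whenever $\dim X_2\ge1$. #

<u>Historical Note</u>: Upper semi-continuity of the optimal set goes back to [Berge, 1959]. The separation of utility, incentive and parameter, and the use of the compact-open space $R^{X\times Y}$, are taken from [Sertel, 1972].

The closest earlier results on sharpness are the inverse maximum theorems of [Komiya, 1997], [Yamauchi, 2008] and [Cotrina and Fierro, 2022]. Under various hypotheses, these produce an objective function with a prescribed optimizer. The distance function in Proposition 3 is a standard device of that subject. Those theorems choose the whole objective freely, which corresponds to an incentive entering the utility additively. Here the utility is given, and only its last argument can be controlled.

The parametric variational principles of [Georgiev, 2005] and [Deville and Procházka, 2009] obtain continuously varying solutions from small additive perturbations, under convexity hypotheses. The latter paper also gives counterexamples concerning its assumptions. Theorem I differs from counterexamples of that kind in holding for a residual set of utilities, and against incentives of any size. Part (3) of the Corollary determines which of the dense $G_\delta$ sets allowed by [Fort, 1951] actually occur for such a utility.

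The number $n+1$ comes from [Hurewicz, 1926]. It appears as a generic upper bound in [Kuratowski, 1932], for the multiplicity of a parametrization by the Cantor set, and in [Bernard and Contreras, 2008], for ergodic minimizing measures in $n$-dimensional convex families of Lagrangians. We know of no earlier lower bound valid for all incentives at once, nor of an earlier form of Theorem II.

By [Krasinkiewicz, 1996] and [Levin, 1996], every continuum in a level set of a typical continuous real function on a compactum is hereditarily indecomposable. In particular, these level sets contain no arcs. Proposition 2 is a uniform and Hölder counterpart of this last fact, for arcs lying over arcs of $X_1$. Small, rapidly oscillating perturbations are familiar from [Nash, 1954]. In Proposition 1 the oscillation is applied to the utility scale, with a phase that depends on the parameter.

## FOOTNOTES

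1. "Typical" always refers to Baire category. We make no measure-theoretic claim, and no claim about what is typical among utilities required to increase with $y$. The proof of Proposition 3 shows how strict monotonicity over a sufficient range restores full control.

2. These identifications use two standard facts. Lipschitz functions are uniformly dense among the continuous real functions on a compact metric space, and a real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space.

3. This gives a lower bound for approximate optimization as well. If $X_2$ is connected and has more than one point, take $\delta=\operatorname{diam}X_2$. Then every continuous decision rule $X_2\to X_1$ falls short of the optimum by more than $\varepsilon$ at some parameter. The same $\varepsilon$ serves for all incentives with values in $K$.

4. Members of different partitions are regarded as distinct even when they coincide as sets.
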